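# A Memory Threshold for Identifying the Number of Communities from Subsampled Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-pair subsampling selects $n$ of the $N$ nodes of a network and observes their connections. It was proposed so that the number of communities could be identified with limited resources. We determine how much memory this task needs when the nodes arrive in random order and each node pair is read at most once. We consider stochastic block models, with or without bounded degree correction, having a fixed nonsingular connectivity matrix, density $\rho\to0$, and average degree much larger than $\log N$. Suppose that $n\to\infty$. If $1\ll nN\rho^2\ll\log N$, the optimal memory is $\rho^{-1}N^{o(1)}$ bits, so essentially the whole subsample must be stored. If $nN\rho^2\gg\log N$, it is $\max\{1,(\rho\sqrt n)^{-1}\}N^{o(1)}$ bits. Thus, for $\rho\le N^{-1/2}$, a logarithmic increase of the subsample size lowers the memory from about $\rho^{-1}$ to about $\sqrt N$. The lower bounds allow unlimited computation. The upper bound above the threshold is attained by a sparse power iteration.

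## 1. Introduction

The stochastic block model (SBM) and its degree-corrected version (DCSBM) are the standard models for community detection [8, 13]. Fitting either one requires the number of communities $K_0$. Available estimators include penalized likelihood methods [9, 18], network cross-validation [2], and stepwise goodness-of-fit tests [10]. These methods work with the entire network, which may be too large to handle.

For this reason, Deng, Huang, Chang and Zhang [5] proposed *node-pair subsampling*, together with an information criterion (SM-BIC) computed from the resulting subnetwork. At density $\rho$, they select $n=\Omega(\log N/\rho)$ nodes. The subnetwork then still has $\Omega(N\log N)$ edges, all of which are kept. They suggest repeated subsampling as a further direction. This raises the question of how far the demand on resources can be lowered if selected nodes may be processed and then discarded.

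Several lines of work bear on this question. Yun, Lelarge and Proutiere [19] study randomly sampled columns of the adjacency matrix. They identify $nN\rho^2\to\infty$ as the scale at which the selected nodes can be clustered (see also [6]), and they give streaming algorithms with limited memory. Hypercontractive lower bounds for one-way communication go back to Gavinsky et al. [7]. For edge streams of sparse graphs, they yield Max-Cut space bounds of order about $\sqrt N$ [11]. Kapralov and Krachun [12] obtained a bound of order $N$ from a constant number of random matchings; see also [4]. Recently, Shen et al. [17] proved a space–time trade-off for distinguishing one cluster from two with a random-walk oracle. To our knowledge, the optimal memory has not been determined as a function of the subsample size and the density.

This work determines it up to a factor $N^{o(1)}$ on both sides of a threshold. The results concern procedures that read each pair at most once, under Assumptions (A1)–(A2) below. Write $\Lambda=nN\rho^2$.

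- First, every reliable procedure needs $\Omega\{1/(\rho\sqrt n)\}$ bits.
- Second, it also needs $\Omega\{e^{-C\Lambda}/(\rho\log N)\}$ bits. This is our main result. For $\Lambda=o(\log N)$, it rules out compressing the subnetwork by any power of $N$.
- Third, when $n\to\infty$ and $\Lambda/\log N\to\infty$, a simple estimator attains the first bound up to $N^{o(1)}$. At the subsample size $n\asymp\log N/\rho$ of [5], the optimal memory is therefore $\rho^{-1/2}N^{o(1)}$.

The first bound combines the Fourier method of [7, 11] with the chain rule for relative entropy, as in [16]. The second follows the block-by-block strategy of [12]. The induction there controls $\ell_1$ Fourier mass for matchings. We instead prove a weighted $\ell_2$ inequality (Lemma 3). It handles components of unbounded size and gives the dependence $e^{-C\Lambda}$ that locates the threshold. The estimator combines the block power method [14] with the idea of reading the number of clusters from a Gram matrix of walks [3].

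Section 2 describes the setting and the estimator. Section 3 states the results, and Section 4 discusses their limits. Proofs are given in the Appendices.

## 2. Subsampling with limited memory for stochastic block models

In this section, we specify the network model and the class of procedures. We then present the estimator.

### 2.1. Preliminaries

Each node $i\in[N]$ has a label $g_i\in[K_0]$ and a degree parameter $\psi_i>0$. Given these attributes, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means
$$\rho\,\psi_i\psi_jB_{g_ig_j},$$
where $\rho=\rho_N$. The SBM is the case $\psi_i\equiv1$. The nodes $i_1,\dots,i_n$ are selected uniformly without replacement, independently of the network. Throughout, let
$$\Lambda=nN\rho^2,\qquad \mu_*=\max\{1,(\rho\sqrt n)^{-1}\}.$$
Up to constants, $\Lambda$ is the expected number of two-step paths from one selected node to the others.

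### 2.2. One-pass procedures

An *$s$-bit procedure*, $s\ge1$, keeps a state $S_t\in\{0,1\}^s$. At step $t$, it receives $i_t$ and the entries $(A_{i_tj})_{j\in J_t}$. The set $J_t\subseteq[N]\setminus\{i_t\}$ is any function of $i_1,\dots,i_t$ such that no unordered pair is read twice. The choice $J_t=[N]\setminus\{i_1,\dots,i_t\}$ gives exactly the edge variables that enter the likelihood of [5].

The new state is an arbitrary function of $t$, the old state, and the data just received. The estimate $\widehat K$ is an arbitrary function of $S_n$. These functions may depend on $N,n,\rho$ and on a random seed. Only the state is charged as memory.

### 2.3. Estimation based on a sparse power iteration

Suppose that $n\to\infty$ and $h=\Lambda/\log N\to\infty$. Choose any $w\to\infty$ with $w\le\min\{\sqrt n,\sqrt{\log h}\}$, and set
$$k=\lceil w\rceil,\qquad N_1=\min\{\lfloor N/4\rfloor,\lceil w\mu_*/\rho\rceil\},\qquad \Delta=\frac{w\mu_*}{N_1\rho}.$$
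If $\Delta\le1$, let $r=0$ and $\mu=N_1\rho$. Otherwise, let
$$r=\Big\lceil\frac{\log\Delta}{\log h}\Big\rceil,\qquad \ell=\Big\lceil\frac{w\Delta^{1/r}}{N_1\rho^2}\Big\rceil,\qquad \mu=N_1\rho\,(\ell N_1\rho^2)^r .$$

Fix disjoint intervals $V_0,V_1,V_2\subset[N]$ of sizes $\lfloor N/2\rfloor,N_1,N_1$. Take $J_t=V_1\cup V_2$ if $i_t\in V_0$, and $J_t=\emptyset$ otherwise. Group the selected nodes in $V_0$, in order of arrival, into $R_0,R_1,\dots,R_r,R_{r+1}$, of sizes $k,\ell,\dots,\ell,\lfloor n/3\rfloor$. Write $A_{LL'}$ for the submatrix with rows $L$ and columns $L'$.

**Algorithm 1 (Model selection by sparse power iteration).**

1. **(Layers)** For $e=1,2$, let $L^e_{2j}=R_j$. Let $L^e_{2j+1}=V_1$ if $j+e$ is odd, and $V_2$ otherwise.
2. **(Iteration)** Starting from $Y_0^e=I_k$, compute $Y^e_t=A_{L^e_tL^e_{t-1}}Y^e_{t-1}$ for $1\le t\le2r+2$.
3. **(Gram matrix)** Compute the $k\times k$ matrix $\Gamma=(Y^1_{2r+2})^\top Y^2_{2r+2}$.
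4. **(Output)** Let $\widehat K$ be the number of singular values of $\Gamma$ exceeding $\tau=kn\rho^2\mu^2w^{-(r+1)/4}$.

The algorithm runs in one pass. When $i\in R_j$ arrives, row $i$ of $Y^e_{2j}$ is computed, added to the rows of $Y^e_{2j+1}$ indexed by the neighbors of $i$, and discarded. For $j=r+1$, it is used to update $\Gamma$ instead. Hence only a counter, $\Gamma$, and the nonzero entries of two consecutive odd-indexed matrices for each $e$ are stored.

The algorithm returns $1$ if too few selected nodes lie in $V_0$. It also returns $1$ if the entries of a stored $Y^e_t$ ever sum to more than $kw^{r+1}\mu$.

## 3. Theoretical properties

We first give the assumptions and two lower bounds. We then show that each lower bound is attained on one side of $\Lambda\asymp\log N$.

### 3.1. Basic assumptions

**(A1)** (Network density) $\rho\to0$ and $N\rho/\log N\to\infty$.

**(A2)** (Fixed model) The matrix $B$ is fixed, symmetric and nonsingular, with positive entries. The pairs $(g_i,\psi_i)$ are independent with a fixed common law. Each label has positive probability, and $\psi_i$ is bounded away from $0$ and $\infty$.

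Assumption (A1) is the density condition of [5]. In (A2), random labels take the place of their balance condition, and we add nonsingularity. A sequence of procedures is *consistent* if $P(\widehat K=K_0)\to1$ for every model satisfying (A2).

The lower bounds use only two such models. Under $P_0$, there is one community and every edge has probability $\rho$. Under $P_1$, there are independent uniform signs $\sigma_i$, and the edge probabilities are $\rho(1+\sigma_i\sigma_j/2)$. A procedure is *reliable* if it is correct with probability at least $3/4$ under both.

### 3.2. Required memory

In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Square-root lower bound).** *Assume (A1). For all large $N$ and all $n\le N$, every reliable $s$-bit procedure satisfies*
$$s\ge\frac{c}{\rho\sqrt n}.$$

The proof is in Appendix B.1. When $\Lambda$ is small, much more is needed.

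**Theorem 2 (Incompressibility of small subsamples).** *Assume (A1). For all large $N$ and all $n\le N$, every reliable $s$-bit procedure satisfies*
$$s\ge\frac{c\,e^{-C\Lambda}}{\rho\log N}.$$

The proof is in Appendix B.2. For comparison, the subnetwork has order $\Lambda/\rho$ edges.

The exponential has a simple heuristic explanation. A procedure can extend what it remembers only along paths whose selected nodes arrive in increasing order. Such paths enlarge a remembered set by a factor of about $\sum_j\Lambda^j/j!=e^\Lambda$. This becomes a power of $N$ only when $\Lambda$ is of order $\log N$. Increasing paths produce similar logarithmic thresholds in random temporal graphs [1].

### 3.3. Consistency with optimal memory

**Case 1: Below the threshold.** Here it suffices to store the subsample.

**Proposition 1 (Consistency from the stored subsample).** *Assume (A1), $n\to\infty$, $\Lambda\to\infty$ and $\Lambda\le\log N$. There is a consistent sequence of procedures with $s=O\{\rho^{-1}(\log N)^3\}$.*

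The scale $\Lambda\to\infty$ is that of [6, 19]. For completeness, Appendix C.1 gives a short proof for unknown $K_0$. That estimator is not designed to be fast.

**Case 2: Above the threshold.** Here Algorithm 1 applies.

**Theorem 3 (Consistency of the sparse power iteration).** *Assume (A1), $n\to\infty$ and $\Lambda/\log N\to\infty$. Then Algorithm 1 is consistent and uses*
$$O\{(2w)^{2r+3}\mu_*\log N\}=\mu_*N^{o(1)}$$
*bits. If $\Lambda\ge N^\epsilon$ for a fixed $\epsilon>0$, then for any $\omega_N\to\infty$ one can choose $w$ so that $O(\omega_N\mu_*\log N)$ bits suffice.*

The proof is in Appendix C.2. No upper bound on $K_0$ has to be supplied. Combining the four results gives the following.

**Corollary 1 (Optimal memory).** *Assume (A1), $n\to\infty$ and $\Lambda\to\infty$. Suppose that one of the two conditions below holds, and let*
$$s^\circ=\begin{cases}\rho^{-1},&\text{if }\Lambda/\log N\to0,\\ \max\{1,(\rho\sqrt n)^{-1}\},&\text{if }\Lambda/\log N\to\infty.\end{cases}$$
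*Every consistent sequence of procedures uses at least $s^\circ N^{-o(1)}$ bits, and some consistent sequence uses at most $s^\circ N^{o(1)}$ bits.*

**Example 1 (Polynomial density).** Let $\rho=N^{-\alpha}$ with $1/2<\alpha<1$. The last two columns omit factors $N^{o(1)}$.

| Subsample size $n$ | Edges in the subnetwork | Optimal memory |
|---|---|---|
| $N^{2\alpha-1}(\log N)^{1/2}$ | $N^{\alpha}$ | $N^{\alpha}$ |
| $N^{2\alpha-1}(\log N)^{3/2}$ | $N^{\alpha}$ | $N^{1/2}$ |
| $N^{\alpha}\log N$, as in [5] | $N$ | $N^{\alpha/2}$ |
| $N$ | $N^{2-\alpha}$ | $N^{\alpha-1/2}$ |

## 4. Concluding remarks

Node-pair subsampling has two distinct scales. Under our assumptions, the number of communities can be identified once $nN\rho^2$ diverges. The subsample can be substantially compressed only once $nN\rho^2$ reaches order $\log N$.

Three questions remain. First, we have not found the exact memory exponent when $\Lambda/\log N$ tends to a positive constant. Second, our lower bounds do not cover procedures that read a pair twice, for example once from each selected endpoint. Third, we have kept $B$ fixed, and a vanishing signal may change the answer.

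## Appendix A. Notations and lemmas

### A.1. Notations

Norms and means of functions on $\{\pm1\}^N$ refer to the uniform measure. Write $f=\sum_U\hat f(U)\sigma_U$, where $\sigma_U=\prod_{i\in U}\sigma_i$, and define
$$\mathcal N_\theta f=\sum_U\theta^{|U|/2}\hat f(U)\sigma_U.$$
A function is *even* if $f(-\sigma)=f(\sigma)$, and *odd* if $f(-\sigma)=-f(\sigma)$. For a graph on $[N]$ with components $Q$, isolated nodes included, put
$$\kappa(U)=\prod_{Q:\ |U\cap Q|\text{ odd}}\theta\,(2|Q|-1).$$
The symbol $\zeta$ denotes a standard normal variable.

### A.2. Useful lemmas

**Lemma 1 (Hypercontractivity; see [15, Chapters 9–10]).** *For $0\le\theta\le1$ and $q\ge2$,*
$$\|\mathcal N_\theta f\|_2\le\|f\|_{1+\theta},\qquad \|f\|_q^2\le\sum_U(q-1)^{|U|}\hat f(U)^2.$$

In particular, if $0\le f\le e^{\iota}$ with $\iota\ge0$, then
$$\|\mathcal N_\theta f\|_2^2\le e^{2\theta\iota}(Ef)^{2/(1+\theta)}.\tag{A.1}$$

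For even functions of few variables, the usual condition $q\theta\lesssim1$ can be relaxed.

**Lemma 2 (Even and odd functions).** *Let $1\le k\le D$ and $0<\theta\le1/D$. Let $q$ be a positive even integer with $11q\theta^2D\le1$. For $v:\{\pm1\}^k\to\mathbb R$,*
$$\|\mathcal N_\theta v\|_q^2\le\begin{cases}\|v\|_2^2,&v\text{ even},\\ \theta(2k-1)\|v\|_2^2,&v\text{ odd}.\end{cases}$$

*Proof.* For odd $v$, Cauchy–Schwarz gives $\|\mathcal N_\theta v\|_\infty^2\le\|v\|_2^2\sum_{j\text{ odd}}\binom kj\theta^j$. The sum equals $\theta$ if $k=1$. For $k\ge2$, it is at most $\sinh(k\theta)\le1.2k\theta\le\theta(2k-1)$.

For even $v$, write $\mathcal N_\theta v=a+Y$ with $a=Ev$, and let $b^2=\|v\|_2^2-a^2$. We claim that
$$\|Y\|_u^2\le\theta^2Du\,b^2\qquad\text{for all }u\ge2.$$
For $u\le D$, Lemma 1 gives $\|Y\|_u^2\le\theta^2u^2b^2$, because $Y$ has no terms of degree below two. For $u>D$, use $\|Y\|_\infty^2\le\{\cosh(\theta D)-1\}b^2\le\theta^2D^2b^2$.

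Let $Y'$ be an independent copy of $Y$. Since $(2j-1)!!\ge(2j/e)^j$ and $4e<11$,
$$E(Y-Y')^{2j}\le(11\theta^2Db^2)^j(2j-1)!!.$$
Also $\binom q{2j}(2j-1)!!\le\binom{q/2}jq^j$. By Jensen's inequality and the symmetry of $Y-Y'$,
$$E(a+Y)^q\le E(a+Y-Y')^q\le(a^2+11q\theta^2Db^2)^{q/2}\le\|v\|_2^q.\qquad\square$$

The next lemma bounds the effect of one short message. The message may depend arbitrarily on $f$.

**Lemma 3 (Compression inequality).** *Consider a graph on $[N]$ whose components have at most $D$ nodes, where $D\ge44$. Let $\phi_x\ge0$ be finitely many functions with $\sum_x\phi_x=1$. Suppose that each $\phi_x$ is unchanged when all signs in any one component are reversed, and that $\alpha_x=E\phi_x\ge e^{-s'}$. Then, for every $f$ and $0\le\theta\le1/D$,*
$$\sum_x\alpha_x^{-1}\|\mathcal N_\theta(f\phi_x)\|_2^2\le e^{44s'D\theta^2}\sum_U\kappa(U)\hat f(U)^2 .$$

*Proof.* By continuity, assume $\theta>0$. Let $q$ be the largest even integer not exceeding $1/(11\theta^2D)$. Then $q\ge4$ and $2/q\le44\theta^2D$.

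For a set $I$ of components, let $f_I$ be the part of $f$ that is odd in the components in $I$ and even in all others. Let $\kappa_I=\prod_{Q\in I}\theta(2|Q|-1)$. Fix $v$ with $\|v\|_2=1$.

By Minkowski's inequality, $L^2\to L^q$ operator bounds multiply under tensor products. Lemma 2 therefore gives $\|\mathcal N_\theta v_I\|_q^2\le\kappa_I\|v_I\|_2^2$. Define
$$F=\sum_I\kappa_If_I^2,\qquad H=\sum_I\kappa_I^{-1}(\mathcal N_\theta v_I)^2.$$
The triangle inequality gives $\|H\|_{q/2}\le1$.

The invariance of $\phi_x$ removes all cross terms with $I\ne I'$. Hence
$$E[\phi_xf\,\mathcal N_\theta v]=E\Big[\phi_x\sum_If_I\,\mathcal N_\theta v_I\Big]\le\{E[\phi_xF]\,E[\phi_xH]\}^{1/2}.$$
As $0\le\phi_x\le1$, Hölder's inequality gives $E[\phi_xH]\le\alpha_x^{1-2/q}$. Taking the supremum over $v$,
$$\alpha_x^{-1}\|\mathcal N_\theta(f\phi_x)\|_2^2\le e^{2s'/q}E[\phi_xF].$$
Sum over $x$ and use $EF=\sum_U\kappa(U)\hat f(U)^2$. $\square$

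**Lemma 4 (The graph of one block).** *Let $d=Np\ge1$ and $\gamma=mNp^2\le10^{-6}$. Let $R\subset[N]$ be a random set with $|R|\le m$ and $P(U\subseteq R)\le(2m/N)^{|U|}$ for all $U$. Given $R$, form a graph with independent edges, each having probability at most $p$ and having an endpoint in $R$. Let $D=96d\log N$.*

*(a) Except with probability $\gamma^{3/2}+2N^{-2}$, the graph is a forest whose components have at most $D$ nodes.*

*(b) For all $U$ and $\theta\ge0$, we have $E\kappa(U)\le E\,\Theta^{|U|}$, where $\Theta=e^{32\gamma}(\theta+\zeta/\sqrt N)$.*

*Proof.* Condition on $R$. Let $M_{ij}=p$ if $i\in R$ or $j\in R$, and $M_{ij}=0$ otherwise. Let $\omega_i=4d$ on $R$ and $\omega_i=1$ elsewhere. Direct calculation gives
$$M\omega\le\omega/2,\qquad (M\omega)_i\le4\gamma\ \ (i\notin R),\qquad M_{ij}\le\frac{\omega_i\omega_j}{4N}.\tag{A.2}$$

(a) Since $\|M\|_F^2\le2\gamma$, the expected number of cycles is at most
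$$\sum_{l\ge3}\frac{\operatorname{tr}M^l}{2l}\le\sum_{l\ge3}\frac{(2\gamma)^{l/2}}{2l}\le\gamma^{3/2}.$$

The size of the component of $i$ is dominated by the total progeny $W_i$ of a branching process in which type $i$ has a child of type $j$ with probability $M_{ij}$, independently over $j$. Put $x_i=\omega_i/(8d)\le1/2$ and $u=1/(32d)\le x_i/4$. Then
$$e^u\prod_j(1+M_{ij}x_j)\le e^{3x_i/4}\le1+x_i.$$
Induction on the number of generations gives $Ee^{uW_i}\le1+x_i$. Thus $P(W_i>D)\le2N^{-3}$, and a union bound finishes (a).

(b) A *path system* consists of a partial matching of $U$, a path joining each matched pair, and a path starting at each unmatched node. Paths of the last kind may have length zero. All paths must be edge-disjoint. The weight of a system has a factor $\theta$ for each unmatched node and a factor $2$ for each path of positive length.

We first show that $\kappa(U)$ is at most the total weight of the systems present in the graph. In each component $Q$ with $|U\cap Q|$ odd, mark one node and add a copy of it to $U\cap Q$. Pair the resulting even multiset in each component so as to minimize the total distance in a spanning tree. The connecting paths are edge-disjoint, since two paths sharing an edge could be re-paired more cheaply.

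Different markings give different systems. An odd component contributes at least $2\theta$, unless $U\cap Q$ is a single node and that node is marked, in which case it contributes $\theta$. Summing over markings proves the claim.

Let $\Pi=\sum_{l\ge1}M^l$ and $\omega_i'=1+8d\,\mathbf 1\{i\in R\}$. By (A.2),
$$2\Pi_{ij}\le\frac{\omega'_i\omega'_j}{N},\qquad 1+2\sum_j\Pi_{ij}\le1+4(M\omega)_i\le(1+16\gamma)\omega_i'.$$
The probability that a system is present is at most the product of $M_{ij}$ over its edges. Sum these products, dropping the disjointness requirement. The sum over partial matchings with pair weight $1/N$ and singleton weight $\theta$ is $E(\theta+\zeta/\sqrt N)^{|U|}$. Therefore
$$E[\kappa(U)\mid R]\le(1+16\gamma)^{|U|}\,E(\theta+\zeta/\sqrt N)^{|U|}\prod_{i\in U}\omega'_i .$$
Finally, $E\prod_{i\in U}\omega'_i\le(1+16dm/N)^{|U|}\le(1+16\gamma)^{|U|}$. $\square$

## Appendix B. Proofs of the lower bounds

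For a reliable procedure, the laws of $\widehat K$ under $P_0$ and $P_1$ are at total variation distance at least $1/2$. By convexity, we may fix a seed for which this still holds. Write $P_\sigma$ for $P_1$ conditioned on $\sigma$.

### B.1. Proof of Theorem 1

We bound the relative entropy gained in one step and then sum over the steps.

**Step 1.** Under $P_1$, condition on $i_1,\dots,i_{t-1}$ and $S_{t-1}$. Let $f$ be the posterior density of $\sigma$, and let $\iota=-\log P_1(S_{t-1}\mid i_1,\dots,i_{t-1})$. Then $f$ is even, $Ef=1$ and $f\le e^\iota$. As there are only $2^s$ states, $P_1(\iota>s+x)\le e^{-x}$. Hence $E_1(\iota+1)^2\le16s^2$.

Let $\theta=\rho/\{4(1-\rho)\}$ and $Y=\sum_{|U|\ge2}(2\theta)^{|U|}\hat f(U)^2$. If $2\theta(\iota+1)\le1$, then (A.1) with parameter $1/(\iota+1)$ gives $Y\le4e^2\theta^2(\iota+1)^2$. Otherwise, (A.1) with parameter $2\theta$ gives $\log(1+Y)\le4\theta\iota\le8\theta^2(\iota+1)^2$. In both cases,
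$$\log(1+Y)\le30\,\theta^2(\iota+1)^2.\tag{B.1}$$

**Step 2.** The node $i=i_t$ is uniform among the $N_t=N-t+1$ remaining nodes, independently of $\sigma$ and $S_{t-1}$. The entries read at step $t$ are new. Their likelihood ratio under $P_\sigma$ relative to $P_0$ is
$$\prod_{j\in J_t}(1+\sqrt\theta\,\sigma_i\sigma_j\xi_j),\qquad \xi_j=\frac{A_{ij}-\rho}{\sqrt{\rho(1-\rho)}}.$$
Averaging over the posterior and using orthogonality, the $\chi^2$-divergence of these entries is
$$\sum_{\emptyset\ne U\subseteq J_t}\theta^{|U|}\hat f(U^+)^2,$$
where $U^+=U$ for even $|U|$ and $U^+=U\cup\{i\}$ for odd $|U|$. Its average over $i$ is at most
$$\sum_{|U|\ge2}\Big(\theta^{|U|}+\frac{|U|\,\theta^{|U|-1}}{N_t}\Big)\hat f(U)^2\le\Big(1+\frac1{\theta N_t}\Big)Y.$$
Now use $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality, the bound $\log(1+aY)\le a\log(1+Y)$ for $a\ge1$, and (B.1). The expected conditional relative entropy of the new entries is at most $480s^2(\theta^2+\theta/N_t)$.

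**Step 3.** Apply the chain rule and data processing to $(i_1,\dots,i_t,S_t)$ for $t=1,\dots,n$. Since $\sum_{t\le n}1/N_t\le(n/N)(1+\log N)$, Assumption (A1) gives
$$\mathrm{KL}\big(P_1^{S_n}\,\|\,P_0^{S_n}\big)\le480s^2n\Big\{\theta^2+\frac{\theta(1+\log N)}N\Big\}\le Cs^2n\rho^2 .$$
By Pinsker's inequality, the left side is at least $1/2$. $\square$

### B.2. Proof of Theorem 2

The proof has four steps. We split the stream into blocks, modify the procedure slightly, derive a recursion for the Fourier weights of the likelihood ratio, and solve it.

**Step 1.** We may assume $\Lambda\le\log N$, since otherwise the asserted bound is below one. Then $n\le N/2$ by (A1). Put
$$p=2\rho,\qquad \gamma_0=10^{-6}(1+\Lambda)^{-2},\qquad m=\lfloor\gamma_0/(Np^2)\rfloor.$$
If $m=0$, then $n<4\Lambda/\gamma_0$, and the claim follows from Theorem 1.

Otherwise, $\gamma=mNp^2\in[\gamma_0/2,\gamma_0]$. Split the stream into $T=\lceil n/m\rceil$ blocks of at most $m$ steps, and note that $\gamma T\le4\Lambda+1$. Set
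$$D=96Np\log N,\qquad \eta=\frac1{100T},\qquad s'=s+\log(1/\eta).$$

**Step 2.** Generate the network from an Erdős–Rényi graph $\mathcal G$ of density $p$ with signed edges. The sign $\varepsilon_{ij}$ is $\sigma_i\sigma_j$ under $P_\sigma$. The signs are independent and uniform under $P_0$. Keep each edge of $\mathcal G$ independently with probability $1/2+\varepsilon_{ij}/4$. This gives the correct law of $A$ under both models.

Let $\mathcal G_t$ record the nodes selected in block $t$, in order, and the unsigned edges of $\mathcal G$ among the pairs read in that block. No pair is read twice. Hence the conditional law of $\mathcal G_t$ given the past is the same under $P_0$ and every $P_\sigma$, and it satisfies the hypotheses of Lemma 4. Call $\mathcal G_t$ *good* if it has the property in Lemma 4(a).

Modify the procedure at the end of each block. If the block is not good, replace the state by a uniform string. If it is good, do so with probability $\eta$. Under either model, the probability of any replacement is at most
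$$T(\gamma^{3/2}+2N^{-2}+\eta)\le1/50.$$

**Step 3.** Let $x_t$ be the modified state after block $t$. Let $f_t(\sigma)$ be the likelihood ratio of $(\mathcal G_1,x_1,\dots,\mathcal G_t,x_t)$ under $P_\sigma$ relative to $P_0$. Define
$$\Phi_t(\theta)=E_0\sum_U\theta^{|U|}\hat f_t(U)^2 .$$
Then $\Phi_0\equiv1$, and $\Phi_T(0)-1$ is the $\chi^2$-divergence between the two laws of the whole record.

Fix the past and a good $\mathcal G_t$. Let $\phi_x(\sigma)$ be the probability under $P_\sigma$ that $x_t=x$. It depends on $\sigma$ only through the signs of the edges of $\mathcal G_t$, so it has the invariance required in Lemma 3.

On a forest, a uniform $\sigma$ induces independent uniform edge signs. Thus $x_t=x$ has probability $\alpha_x=E\phi_x\ge\eta2^{-s}\ge e^{-s'}$ under $P_0$, and
$$f_t=f_{t-1}\phi_{x_t}/\alpha_{x_t}.$$
For $\theta\le1/D$, Lemma 3 gives
$$E_0\big[\|\mathcal N_\theta f_t\|_2^2\,\big|\,\text{past},\mathcal G_t\big]\le e^{44s'D\theta^2}\sum_U\kappa(U)\hat f_{t-1}(U)^2 .$$
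If $\mathcal G_t$ is not good, the same bound holds, because $f_t=f_{t-1}$ and $\theta^{|U|}\le\kappa(U)$. Averaging with Lemma 4(b), we obtain
$$\Phi_t(\theta)\le e^{44s'D\theta^2}\,E\,\Phi_{t-1}(|\Theta|),\qquad 0\le\theta\le1/D.\tag{B.2}$$

Also $0\le f_t\le e^{s't}$ and $\Phi_t(0)\ge1$. By (A.1) with Jensen's inequality, and by Parseval's identity, respectively,
$$\Phi_t(\theta)\le e^{2\theta s't}\Phi_t(0)\ \ (0\le\theta\le1),\qquad \Phi_t(\theta)\le\theta^Ne^{2s't}\ \ (\theta\ge1).\tag{B.3}$$

**Step 4.** Let $a_t=44s'Dt\,e^{65\gamma t}$, and suppose for contradiction that
$$a_T\le\frac{\gamma N}{1000\,T}.\tag{B.4}$$
We prove by induction that
$$\Phi_t(\theta)\le\exp(t\eta+a_t\theta^2),\qquad0\le\theta\le1.\tag{B.5}$$

First let $\theta\le1/D$. Put $b=e^{32\gamma}$ and $y=2a_{t-1}b^2/N\le3\gamma/(1000T)$. A Gaussian integral gives
$$Ee^{a_{t-1}\Theta^2}=(1-y)^{-1/2}\exp\Big(\frac{a_{t-1}b^2\theta^2}{1-y}\Big)\le\exp\Big(\frac\eta2+e^{65\gamma}a_{t-1}\theta^2\Big).$$
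By (B.3), the contribution of $|\Theta|>1$ to $E\Phi_{t-1}(|\Theta|)$ is at most
$$e^{2s'T}Ee^{N(|\Theta|-1)}\le2\exp\{2s'T+N(b\theta-1+b^2/2)\}\le2e^{-N/4}\le\eta/2 .$$
Here we used $s'T\le N/1000$, which follows from (B.4), and $T\le N$. Substituting into (B.2) proves (B.5) for $\theta\le1/D$.

For $1/D\le\theta\le1$, the first bound in (B.3) gives $\Phi_t(\theta)\le\exp(t\eta+2s'tD\theta^2)$. This completes the induction.

Consequently $\Phi_T(0)\le e^{1/100}$, so the two modified records are at total variation distance at most $0.06$. By Step 2, the original outputs are at distance at most $0.1$. This contradicts reliability, so (B.4) fails. That is,
$$s'>\frac{\gamma N\,e^{-65(4\Lambda+1)}}{44000\,DT^2}.$$
We have $D=192N\rho\log N$, and each of $1/\gamma$, $T$ and $s'/s$ is bounded by a fixed polynomial in $1+\Lambda$. The theorem follows. $\square$

## Appendix C. Proofs of the upper bounds

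Here $c$ and $C$ may depend on the model and may change from line to line. Let $Z_L$ be the matrix with rows $\psi_ie_{g_i}^\top$, $i\in L$. Write $\varsigma(\cdot)$ for the $K_0$-th largest singular value.

Call $L$ *balanced* if every community has at least half its expected share of $L$. A fixed set fails to be balanced with probability at most $Ce^{-c|L|}$. If $L$ is balanced, then $Z_L^\top Z_L$ is diagonal with entries between $c|L|$ and $C|L|$.

With probability tending to one, at least $2n/5$ selected nodes lie in $V_0$. We work on this event.

### C.1. Proof of Proposition 1

Let $R$ and $R'$ be the first two groups of $\lfloor n/5\rfloor$ selected nodes in $V_0$. Store their edges to $V=[N]\setminus V_0$, and give up if there are more than $\Lambda^2/\rho$. By Markov's inequality, this has probability $O(1/\Lambda)$. The memory is as claimed. Condition on the selection and the attributes, with $R,R',V$ balanced.

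For $i\in R$ and $i'\in R'$, let $H_{ii'}$ count the nodes of $V$ whose neighbors in $R\cup R'$ are exactly $i$ and $i'$. Then $EH_{ii'}=\{1-O(n\rho)\}\bar H_{ii'}$, where
$$\bar H=\rho^2Z_RBZ_V^\top Z_VBZ_{R'}^\top$$
has rank $K_0$. Note that $n\rho=\Lambda/(N\rho)\to0$.

Let $\|M\|_\square=\max|x^\top My|$ over sign vectors $x,y$. For fixed $x,y$, the variable $x^\top Hy$ is a sum of independent terms bounded by one, with variance at most $Cn\Lambda$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\|H-\bar H\|_\square\le C\delta\,n\Lambda,\qquad \delta=n\rho+\Lambda^{-1/2}\to0 .$$

On the other hand, $\varsigma(Z_R^\top\bar HZ_{R'})\ge cn\Lambda$, and $\|Z_R^\top MZ_{R'}\|\le C\|M\|_\square$ for every $M$. Hence every matrix of rank below $K_0$ is at $\|\cdot\|_\square$-distance at least $cn\Lambda$ from $\bar H$. The least rank of a matrix within distance $\sqrt\delta\,n\Lambda$ of $H$ is therefore a consistent estimator. $\square$

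### C.2. Proof of Theorem 3

We check the parameters, bound the size of the iterates, show that they retain rank $K_0$, and finally analyze $\Gamma$. The superscript $e$ is omitted where possible. Let $\mu_0=1$ and $\mu_t=\rho|L_t|\mu_{t-1}$, so that $\mu_{2r+1}=\mu$.

**Step 1.** We claim that, for large $N$,
$$w^{r+1}\mu_*\le\mu\le(2w)^{r+1}\mu_*,\qquad w^{t/2}\le\mu_t\le\mu\ \ (t\le2r+1),\qquad \rho\mu_t\le2\ \ (t\le2r).\tag{C.1}$$
This is immediate if $r=0$.

Let $r\ge1$. Then $N_1=\lfloor N/4\rfloor$, so $\mu_1\ge w$ by (A1). As $\Delta>1$, it follows that $\mu_*=1/(\rho\sqrt n)$ and
$$N_1\rho^2=\frac{w}{\Delta\sqrt n}\le\frac1\Delta .$$
Hence $\Delta\le N$ and $\ell\ge w\Delta$. Moreover, $G=\ell N_1\rho^2$ lies in $[w\Delta^{1/r},2w\Delta^{1/r}]$. Since $\mu_{2j}=G^j$ and $\mu_{2j+1}=\mu_1G^j$, the first two claims follow.

Next, $r\le1+\log N/\log h$ and $\Delta^{1/r}\le h$. Thus $r\ell\le10rwn/\log N=o(n)$, and there are enough selected nodes for all groups.

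If $r\ge2$, then $n\ge\ell\ge\Delta\ge h^{r/2}\ge(2w)^{2r}$. If $r=1$, then $w\le\sqrt n$. In both cases $(2w)^r\le2\sqrt n$, so $\rho\mu\le(2w)^rw/\sqrt n\le2w$. As $\mu_t\le\mu/w$ for $t\le2r$, the third claim follows.

Finally, $re^{-c\ell}\le\Delta e^{-cw\Delta}\to0$. So, for every $r\ge0$, all layers are balanced with probability tending to one. From now on, condition on a selection and attributes for which this holds.

**Step 2.** For fixed $e$, the matrices $A_{L_tL_{t-1}}$ use disjoint sets of entries and are independent. Let $y_t$ be one column of $Y_t$. Given $y_{t-1}$, its coordinates are independent, with means at most $C\rho\|y_{t-1}\|_1$ and variances at most $C\rho\|y_{t-1}\|_2^2$.

Therefore $a_t=E\|y_t\|_2^2/\mu_t$ and $b_t=E\|y_t\|_1^2/\mu_t^2$ satisfy
$$a_t\le C(a_{t-1}+\rho\mu_{t-1}b_{t-1}),\qquad b_t\le C(b_{t-1}+a_{t-1}/\mu_t).$$
By (C.1), for $t\le2r+1$,
$$E\|y_t\|_2^2\le C^t\mu_t,\qquad E\|y_t\|_1^2\le C^t\mu_t^2.\tag{C.2}$$

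By Markov's inequality, the cap $kw^{r+1}\mu$ is exceeded with probability at most $(C/w)^{r+1}\to0$. Each stored entry takes $O(\log N)$ bits, which gives the stated memory bound. The bound on $r$ and $w\le\sqrt{\log h}$ imply $(2r+3)\log(2w)=o(\log N)$. If $\Lambda\ge N^\epsilon$, then $r=O(1)$ and $w$ may diverge arbitrarily slowly.

**Step 3.** Let $X_t=Z_{L_t}^\top Y_t$. Then $\varsigma(X_0)\ge c\sqrt k$ and
$$X_t=\rho\,Z_{L_t}^\top Z_{L_t}BX_{t-1}+\Xi_t,\qquad E\|\Xi_t\|_F^2\le kC^t\mu_t .$$
Since $B$ is nonsingular, $\varsigma(X_t)\ge c\rho|L_t|\varsigma(X_{t-1})-\|\Xi_t\|_F$. Iterating,
$$\frac{\varsigma(X_{2r+1})}{c^{2r+1}\mu\sqrt k}\ge c-\sum_{t=1}^{2r+1}\frac{\|\Xi_t\|_F}{c^t\mu_t\sqrt k}.$$
By (C.1), the last sum has mean at most $\sum_{t\ge1}(Cw^{-1/4})^t\to0$. Thus, with probability tending to one, $\varsigma(X^e_{2r+1})\ge c^{r+1}\mu\sqrt k$ for both values of $e$.

**Step 4.** By (C.2), with probability tending to one, the columns $y$ of each $Y^e_{2r+1}$ also satisfy
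$$\sum_y\|y\|_2^2\le w^{1/8}C^{r+1}k\mu,\qquad \sum_y\|y\|_1^2\le w^{1/8}C^{r+1}k\mu^2 .$$
Condition on $Y^1_{2r+1}$ and $Y^2_{2r+1}$ with these properties and those of Step 3. Their rows are indexed by the disjoint sets $V_1$ and $V_2$. Hence all rows of $Y^1_{2r+2}$ and $Y^2_{2r+2}$ are conditionally independent.

The conditional mean of $\Gamma$ is
$$\bar\Gamma=\rho^2(X^1_{2r+1})^\top BZ_{R_{r+1}}^\top Z_{R_{r+1}}BX^2_{2r+1}.$$
It has rank $K_0$, and $\varsigma(\bar\Gamma)\ge c^{r+1}kn\rho^2\mu^2>2\tau$ for large $N$.

For independent $u$ and $u'$,
$$\operatorname{Var}(uu')=\operatorname{Var}u\operatorname{Var}u'+(Eu)^2\operatorname{Var}u'+(Eu')^2\operatorname{Var}u.$$
Summing over the entries of $\Gamma$ and over $R_{r+1}$ gives
$$E\|\Gamma-\bar\Gamma\|_F^2\le w^{1/4}C^{r+1}k^2n(\rho^2\mu^2+\rho^3\mu^3).$$
Since $\rho\mu\sqrt n\ge w^{r+1}$, this is at most $(Cw^{-1/4})^{r+1}\tau^2=o(\tau^2)$. By Markov's and Weyl's inequalities, exactly $K_0$ singular values of $\Gamma$ exceed $\tau$ with probability tending to one. $\square$
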